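\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\oY}{\overline{Y}}

\title{The Non-Local Means Poisson Filter without Sample Splitting:\\
an Oracle Inequality and the Exact Condition for the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle inequality is given for the Non-Local Means Poisson Filter in which the same counts determine the weights and enter the weighted mean. The convergence theorem of Jin, Grama and Liu covers only a split-sample substitute for this filter. Our inequality holds for every bounded image. For H\"older smoothness $0<\beta\le2$ and patches that are small compared with the search window, we obtain a necessary and sufficient condition on the patch size and the bandwidth for convergence at the optimal rate. The condition fails in part of the range allowed by the split-sample theorem. Once the centre of the patch is deleted, the optimal rate holds for any fixed bandwidth and every patch size, $3\times3$ included. Finally, a data-driven search window attains the rate up to a logarithm without knowledge of the smoothness, even on smoothly modulated periodic textures.

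\medskip\noindent\textbf{Keywords} Non-Local Means $\cdot$ Poisson noise $\cdot$ oracle inequality $\cdot$ dependent weights $\cdot$ Mean Square Error
\end{abstract}

\section{Introduction}

When few photons reach a detector, as in microscopy or astronomy, the value recorded at a pixel is well described by a Poisson variable whose mean is the unknown intensity. One way to restore such an image is to stabilize the variance (Anscombe, 1948 \cite{Ans}), apply a Gaussian denoiser and invert the transformation (M\"akitalo and Foi, 2011 \cite{MF}). Another is to work with the counts themselves. The Non-Local Means Filter of Buades, Coll and Morel (2005 \cite{BCM}) averages the pixels of a search window with weights that measure the similarity of patches. It was adapted to counts by Deledalle, Tupin and Denis (2010 \cite{DTD}) and by Jin, Grama and Liu (2013 \cite{JGL}).

The main result of \cite{JGL}, its Theorem 3, bounds the pointwise Mean Square Error by a multiple of $n^{-2\beta/(2\beta+2)}$ for a $\beta$-H\"older image with $n$ pixels. This exponent cannot be improved, but the theorem has four limitations. It concerns a modified estimator, which computes the weights on one half of a checkerboard and averages over the other half. It needs patches that grow like a power of $n$. Its smoothness condition is meaningful only for $\beta\le1$. Its search window depends on the unknown smoothness.

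The same splitting is used for Gaussian noise (2012 \cite{JGLg}) and for optimized weights (2012 \cite{JGLo}). In later work (2021 \cite{JGL21}), the same authors justify a computable Poisson filter by showing that its similarity function is close to an oracle one with high probability. For additive noise, Arias-Castro, Salmon and Willett (2012 \cite{ASW}) and Maleki, Narayan and Baraniuk (2012 \cite{MNB}) bound the integrated risk of filters with thresholded weights on images with edges; the first paper also treats periodic patterns. Hu, Li and Liu (2014 \cite{HLL}) study Gaussian noise and a fixed patch with its centre deleted. They prove an almost sure rate and a limit law when the mean is restricted to patches having exactly the law of the reference patch. To our knowledge, it has not been determined when the unsplit filter of \cite{JGL} attains the optimal Mean Square Error.

In this paper we analyse that filter directly. Let $h$ be the radius of the search window, $M$ its number of pixels, $m$ the number of pixels in a patch and $H$ the bandwidth. Our results are as follows.
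\begin{enumerate}
\item On every bounded image, the filter mimics an oracle with deterministic weights, up to one extra term caused by the centre of the patch (Theorem \ref{T1}).
\item For $0<\beta\le2$ and $m=o(M)$, it attains the optimal rate \emph{if and only if}
\[
\sqrt M/m+h^{2-\beta}=O(H^2)
\]
(Theorems \ref{T2}--\ref{T4}). Sufficient conditions are also given for larger patches.
\item With the centre of the patch deleted and $H$ bounded below, it attains the optimal rate for $0<\beta\le2$ with no condition on the patch size (Theorem \ref{T5}).
\item The window can be chosen from the data at a logarithmic cost, on a class that contains both H\"older images and textures (Theorem \ref{T6}).
\end{enumerate}

The main idea is to measure the dependence of the weights by the effect of adding one photon. Stein-type identities have been used to estimate the risk of Non-Local Means, see \cite{DTD} and Duval, Aujol and Gousseau (2011 \cite{DAG}). To bound the risk we use a known second-order identity, the isometry of the Kabanov--Skorohod integral; see Last (2014 \cite{Last}), and Bellec and Zhang (2021 \cite{BZ}) for statistical uses of its Gaussian analogue. Small patches need a different argument, based on a negative moment of the weights.

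Section \ref{S2} introduces the filter and its oracle and states the oracle inequality. Section \ref{S3} contains the convergence theorems, and Section \ref{S4} concludes. The proofs are collected in Section \ref{S5}.

\section{The oracle estimator}\label{S2}

\subsection{Some notations}

Let $\bI=\{1/N,\dots,1\}^2$ and $n=N^2\ge4$. We observe independent Poisson variables $Y(x)$, $x\in\bI$, with means $f(x)\in[0,\Gamma]$, and we put $\epsilon(x)=Y(x)-f(x)$. The supremum norm of a point of the plane is written $|x|$. We write $|\cdot|_2$ and $|\cdot|_\infty$ for the norms of a family of numbers, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Fix a pixel $x_0$ and two multiples $h,\eta$ of $1/N$. The search window and the set of patch offsets are
\[
\bU=\bU_{x_0,h}=\{x\in\bI:|x-x_0|\le h\},\qquad \bP=\{u\in N^{-1}\mathbb Z^2:|u|\le\eta\}.
\]
We assume that $x_0+u\in\bI$ for every lattice vector with $|u|\le h+\eta$. The two sets then have $M=(2Nh+1)^2$ and $m=(2N\eta+1)^2$ elements. The mean of $Y$ over $\bU$ is denoted by $\oY$.

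For $0<\beta\le2$ and $L>0$, put $\gamma=\min(\beta,1)$. Let $\mathcal F_\beta$ be the set of images $f:\bI\to[0,\Gamma]$ such that
\begin{equation}\label{hold}
|f(x)-f(y)|\le L|x-y|^\gamma,\qquad |f(x_0+u)+f(x_0-u)-2f(x_0)|\le2L|u|^\beta
\end{equation}
whenever $x,y,x_0+u\in\bU_{x_0,h+\eta}$. For $\beta\le1$ the second inequality follows from the first, and this is the class of \cite{JGL}. For $1<\beta\le2$ the class contains a usual H\"older ball. No estimator has a maximal Mean Square Error over $\mathcal F_\beta$ of smaller order than
\[
\psi_n=n^{-\frac{2\beta}{2\beta+2}}.
\]
This is the classical two-point bound \cite[Chapter 2]{Tsy}: adding to the constant $\Gamma/2$ a smooth bump of width $n^{-1/(2\beta+2)}$ and height $c\sqrt{\psi_n}$ gives a bounded Kullback--Leibler divergence.

\subsection{The Non-Local Means algorithm}

Let $\kappa\ge0$ be a kernel that vanishes outside $\bP$ and has sum $1$. The \emph{square kernel} equals $1/m$ on $\bP$. For $x\in\bU$ define
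\begin{equation}\label{dhat}
\widehat d(x)=\sum_{u\in\bP}\kappa(u)\big(Y(x_0+u)-Y(x+u)\big)^2-\sum_{z\in\bI}\nu_x(z)Y(z).
\end{equation}
The second sum compensates for the variance of the noise. We consider two corrections:
\[
\text{(C1)}\quad \nu_x(z)=\frac2M\mathbf 1_{\bU}(z),\qquad\qquad
\text{(C2)}\quad \nu_x(z)=\kappa(z-x_0)+\kappa(z-x).
\]
For a deterministic $H>0$, put $K(t)=\exp(-t^+/H^2)$ and
\begin{equation}\label{filter}
W(x)=K(\widehat d(x)),\qquad T_h=\sum_{x\in\bU}W(x),\qquad
\widehat f_h(x_0)=\frac1{T_h}\sum_{x\in\bU}W(x)Y(x).
\end{equation}
Note that $W(x_0)=1$. Correction (C1) subtracts $2\oY$ and gives the Non-Local Means Poisson Filter of \cite{JGL}, with the local intensity estimated from the counts. Correction (C2) estimates the variance on the two patches instead.

\subsection{Oracle estimator}

The oracle replaces $\widehat d(x)$ by $d(x)=\E\widehat d(x)$:
\[
W^*(x)=K(d(x)),\quad T_h^*=\sum_{x\in\bU}W^*(x),\quad w^*(x)=\frac{W^*(x)}{T_h^*},\quad
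f_h^*(x_0)=\sum_{x\in\bU}w^*(x)Y(x).
\]
Under (C2) we have $W^*(x)=\exp(-\rho^2(x)/H^2)$, where
\[
\rho^2(x)=\sum_{u\in\bP}\kappa(u)\big(f(x_0+u)-f(x+u)\big)^2
\]
compares the noise-free patches. As in \cite{JGL}, the Mean Square Error of the oracle is at most
\[
g(w^*)=\Big(\sum_{x\in\bU}w^*(x)|f(x)-f(x_0)|\Big)^2+\sum_{x\in\bU}w^*(x)^2f(x).
\]
The fluctuations of the weights are measured by
\[
s=H^{-2}\Big(|\kappa|_2+\max_{x\in\bU}|\nu_x|_2\Big).
\]
For the square kernel, $sH^2=m^{-1/2}+2M^{-1/2}$ under (C1), and $sH^2\le3m^{-1/2}$ under (C2). Our first theorem compares the filter with its oracle and assumes no regularity of the image.

\begin{theorem}\label{T1}
Use (C1) or (C2), and assume that $s\le A$ and $|\kappa|_\infty\ln n\le AH^2$. There is a constant $C$, depending only on $A$ and $\Gamma$, such that for every $f:\bI\to[0,\Gamma]$,
\begin{equation}\label{oracle}
\|\widehat f_h(x_0)-f_h^*(x_0)\|_2\le C\Big(s\sqrt{g(w^*)}+\frac{\kappa(0)}{H^2}+\frac1n\Big).
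\end{equation}
In particular,
$\|\widehat f_h(x_0)-f(x_0)\|_2\le(1+Cs)\sqrt{g(w^*)}+C\kappa(0)/H^2+C/n$.
\end{theorem}

The proof is given in Section \ref{P1}.

The leading constant tends to $1$ as $s\to0$. The theorem also allows $s$ to be of order one, in which case the individual weights need not concentrate.

\section{Non-Local Means Poisson Filter}\label{S3}

In Sections \ref{S31} and \ref{S32} we fix $\beta\in(0,2]$ and $L,\Gamma,a>0$, and we take
\begin{equation}\label{hn}
h\sim a\,n^{-\frac1{2\beta+2}},\qquad\text{so that}\qquad h^{2\beta}\asymp M^{-1}\asymp\psi_n .
\end{equation}
The parameters $m$ and $H$ may depend on $n$. The maximal risk is
\[
R_n=\sup_{f\in\mathcal F_\beta}\E\big(\widehat f_h(x_0)-f(x_0)\big)^2 .
\]

\subsection{Convergence theorems for the square patch}\label{S31}

We begin with the upper bound.

\begin{theorem}\label{T2}
Take the square kernel, and put
\[
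\delta_n=\begin{cases}
H^{-2}\big(\sqrt M/m+h^{2-\beta}+(h+\eta)^\gamma\big)&\text{for (C1) and }0<\beta\le2,\\[2pt]
H^{-2}\big(\sqrt M/m+m^{-1/2}+h^{2\beta}\big)&\text{for (C2) and }0<\beta\le1.
\end{cases}
\]
If $\delta_n=O(1)$, then $R_n=O(\psi_n)$. If $\delta_n\to0$, then
\begin{equation}\label{const}
\limsup_{n\to\infty}\frac{R_n}{\psi_n}\le\frac{4L^2a^{2\beta}}{(\beta+2)^2}+\frac{\Gamma}{4a^2}.
\end{equation}
\end{theorem}

The proof is given in Section \ref{P2}.

The constant in (\ref{const}) is less than a quarter of the constant $4L^2a^{2\beta}+\Gamma/a^2$ that is obtained in \cite{JGL} for the oracle. The proof of the split-sample theorem uses $H^2\ge c\sqrt{\ln n/m}$ and $H^2\ge2L^2h^{2\beta}$. Under (C2), Theorem \ref{T2} drops the logarithm and adds only the requirement $mH^2\ge c\sqrt M$. The next theorem shows that this requirement comes from the filter and not from our proof.

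\begin{theorem}\label{T3}
Take the square kernel with (C1) or (C2), and let $f\equiv\lambda>0$. There is a constant $c>0$, depending only on $\lambda$, such that for all $m\le cM$ and all $H>0$,
\[
\E\big(\widehat f_h(x_0)-\lambda\big)^2\ge\frac{c}{m+m^2H^4}.
\]
\end{theorem}

The proof is given in Section \ref{P3}.

For example, let $H$ be constant and $\eta\asymp n^{-\alpha}$ with $\frac{\beta+2}{4\beta+4}<\alpha<\frac12$. These parameters are allowed by Theorem 3 of \cite{JGL}. Yet the unsplit filter has risk at least $cn^{-2(1-2\alpha)}$, which exceeds $\psi_n$ by a power of $n$. If $m$ and $H$ are both fixed, the filter is not even consistent in mean square.

We can now say exactly when the filter of \cite{JGL} is rate optimal.

\begin{theorem}\label{T4}
Take the square kernel with (C1). Let $0<\beta\le2$ and $m=o(M)$, and let $H=H_n>0$ be arbitrary. Then
\[
R_n=O(\psi_n)\qquad\text{if and only if}\qquad \frac{\sqrt M}{m}+h^{2-\beta}=O(H^2).
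\]
\end{theorem}

The proof is given in Section \ref{P4}.

\subsection{Convergence theorem for the punctured patch}\label{S32}

The term $\kappa(0)/H^2$ in (\ref{oracle}) suggests the \emph{punctured kernel}, which equals $1/(m-1)$ on $\bP\setminus\{0\}$ and vanishes at $0$. Deleting the centre is a known device, see \cite{BCM,HLL}. The next theorem shows that it removes every condition on the patch size.

\begin{theorem}\label{T5}
Take the punctured kernel with (C1). Let $0<\beta\le2$ and $H_0>0$. Then $R_n=O(\psi_n)$, uniformly over all patch sizes $m\ge9$ and all $H\ge H_0$.
\end{theorem}

The proof is given in Section \ref{P5}.

Thus, for a $3\times3$ patch and a fixed bandwidth, deleting one of the nine squared differences turns an inconsistent filter into a rate optimal one. No positive lower bound on $f$ is needed.

\subsection{A data-driven search window}

We now use (C2), for which $W(x)$ does not depend on $h$. Fix a largest radius $h_0$ and let $\mathcal H=\{2^j/N\le h_0:j\ge0\}$. For $h\in\mathcal H$ put
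\[
\check f_h=\min\big(\widehat f_h(x_0),\Gamma\big),\quad r_h=3\sqrt{\frac{\Gamma\ln n}{T_h}},\quad
J(h)=\max_{h'\in\mathcal H,\,h'\le h}\big(|\check f_h-\check f_{h'}|-2r_{h'}\big)^++2r_h ,
\]
and let $\widehat h$ minimize $J$. This is Lepski's method in the form of Goldenshluger and Lepski (2011 \cite{GL}). Kervrann and Boulanger (2006 \cite{KB}) already chose the window of a patch-based filter by a rule of this kind. Write
\[
B_h=\max_{h'\in\mathcal H,\,h'\le h}|\E f^*_{h'}(x_0)-f(x_0)| .
\]

To include textures, fix an integer $k\ge1$ and $\rho_0>0$. Let $\mathcal T_\beta$ be the set of images $f:\bI\to[0,\Gamma]$ for which some subgroup $\Lambda$ of $N^{-1}\mathbb Z^2$, of index at most $k$, has the following two properties:
\begin{itemize}
\item the inequalities (\ref{hold}) hold on $\bU_{x_0,h_0+\eta}$ when $x-y\in\Lambda$ and $u\in\Lambda$;
\item $\rho(x)\ge\rho_0$ for all $x\in\bU_{x_0,h_0}$ with $x-x_0\notin\Lambda$.
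\end{itemize}
Index $1$ gives the H\"older class. For large patches, other members are the products of a positive H\"older function with a pattern that repeats every few pixels. On such images the local mean $\oY$ is in general inconsistent.

\begin{theorem}\label{T6}
(i) Under the assumptions of Theorem \ref{T1}, for every $f:\bI\to[0,\Gamma]$,
\[
\E\big(\check f_{\widehat h}-f(x_0)\big)^2\le C\min_{h\in\mathcal H}\Big(B_h^2+\frac{\ln n}{T_h^*}\Big)+Cs^2\ln n .
\]
(ii) Take the square kernel, $\eta\sim h_0\sim n^{-1/8}$ and $H=1/\ln n$. Then, for all $\beta\in(0,2]$, $L$, $k$ and $\rho_0$,
\[
\sup_{f\in\mathcal T_\beta}\E\big(\check f_{\widehat h}-f(x_0)\big)^2=O\Big((\ln n/n)^{\frac{2\beta}{2\beta+2}}\Big).
\]
With the deterministic window (\ref{hn}), the maximal risk of $\widehat f_h(x_0)$ over $\mathcal T_\beta$ is $O(\psi_n)$.
\end{theorem}

The proof is given in Section \ref{P6}.

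The estimator $\check f_{\widehat h}$ in (ii) uses only the data and $\Gamma$. The logarithm is the usual price of pointwise adaptation, see Lepski and Spokoiny (1997 \cite{LS}).

\section{Conclusion}\label{S4}

We have analysed the Non-Local Means Poisson Filter without splitting the sample. Its dependence on the data has a real cost, which comes from the centre of the patch. For $m=o(M)$ we have found the exact range of parameters that gives the optimal rate. We have also shown that a punctured patch may have any size, and that the search window can be chosen from the data. The results are theoretical, and we report no simulations. We have not treated border pixels or random bandwidths, and when $m$ is comparable with $M$ or larger we give only sufficient conditions.

\section{Appendix: Proofs of the main results}\label{S5}

The letters $c,C,C_p$ denote positive constants that may change from line to line. They depend only on their subscripts and on the fixed parameters of the statement being proved, never on $n$, $m$, $H$ or the particular image.

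\subsection{Preliminary results}

For a function $F$ of the counts, let $\Delta_zF=F(Y+e_z)-F(Y)$, where $e_z$ adds one photon at $z$. For $F$ of polynomial growth we have the Mecke identity and the Poincar\'e inequality (see \cite{Last}):
\begin{equation}\label{mecke}
\E[Y(z)F(Y)]=f(z)\,\E F(Y+e_z),\qquad \Var F\le\sum_zf(z)\,\E(\Delta_zF)^2 .
\end{equation}
For independent centred variables $X_i$ and $p\ge2$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{MZ}
\Big\|\sum_iX_i\Big\|_p\le C_p\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}.
\end{equation}
Let $\Omega=\{\max_zY(z)\le\ln n\}$. Since $\mathbf 1\{Y(z)>\ln n\}\le n^{-3}e^{3Y(z)}$, summing over $z$ yields
\begin{equation}\label{tail}
\E\Big[\big(1+\max_zY(z)\big)^2\mathbf 1_{\Omega^c}\Big]\le Cn^{-2}.
\end{equation}
For a lattice vector $v\ne0$, the set $\bP$ can be split into two classes, neither of which contains two offsets that differ by $v$. It suffices to alternate along each chain $u,u+v,u+2v,\dots$. We call them the \emph{$v$-classes}.

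The following lemma takes the place of sample splitting.

\begin{lemma}\label{L1}
If $v_x$, $x\in\bI$, are bounded functions of the counts, then
\[
\Big\|\sum_xv_x\epsilon(x)\Big\|_2\le
\Big(\sum_xf(x)\Big[\|v_x\|_2^2+\Gamma\sum_z\|\Delta_zv_x\|_2^2\Big]\Big)^{1/2}
+C\sum_x\sqrt{f(x)}\,\|\Delta_xv_x\|_4 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal S(v)=\sum_x[Y(x)v_x(Y-e_x)-f(x)v_x(Y)]$ be the Kabanov--Skorohod integral. We recall its isometry. By (\ref{mecke}), $\E[F\mathcal S(v)]=\sum_xf(x)\E[v_x\Delta_xF]$. From the definition, $\Delta_z\mathcal S(v)=v_z+\mathcal S(\Delta_zv)$. Using the first identity twice, we get
\[
\E\,\mathcal S(v)^2=\sum_zf(z)\E v_z^2+\sum_{x,z}f(x)f(z)\,\E[\Delta_xv_z\,\Delta_zv_x].
\]
By the Cauchy--Schwarz inequality, the double sum is at most $\Gamma\sum_{x,z}f(x)\|\Delta_zv_x\|_2^2$. Next,
\[
\sum_xv_x\epsilon(x)-\mathcal S(v)=\sum_xY(x)\,(\Delta_xv_x)(Y-e_x).
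\]
By (\ref{mecke}), the term of index $x$ on the right has second moment $f(x)\E[(Y(x)+1)(\Delta_xv_x)^2]$, which is at most $Cf(x)\|\Delta_xv_x\|_4^2$. The triangle inequality ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{P1}

Define $\widetilde d(x)$ by (\ref{dhat}) with every count $Y(z)$ replaced by $\min(Y(z),\ln n)$. Put $\widetilde W(x)=K(\widetilde d(x))$ and $w(x)=\widetilde W(x)/\sum_{y\in\bU}\widetilde W(y)$. On $\Omega$ we have $\widetilde W=W$. By (\ref{tail}), we may therefore replace $\widehat f_h(x_0)$ by $\sum_xw(x)Y(x)$ at a cost of $C/n$ in $L^2$.

Say that a random variable $X$ has \emph{size} $t$ if $\|X\|_p\le C_pt$ and $\|e^{|X|}\|_p\le C_p$ for all $p\ge2$. In that case $\|e^X-1\|_p\le C_pt$, because $|e^X-1|\le|X|e^{|X|}$. We shall repeatedly use H\"older's inequality and the fact that $\ln K$ is Lipschitz with constant $H^{-2}$.

\emph{Step 1: $\zeta(x)=\ln(\widetilde W(x)/W^*(x))$ has size $s$.}
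We have $\zeta(x_0)=0$, so let $x\ne x_0$. By (\ref{tail}), $|\E\widetilde d(x)-d(x)|\le Cn^{-2}\le C|\kappa|_2$. It remains to treat $(\widetilde d(x)-\E\widetilde d(x))/H^2$.

Split the quadratic part of (\ref{dhat}) along the two $(x-x_0)$-classes. Together with the linear part, this gives three sums of the form $\pm\sum_ib_i(X_i-\E X_i)$, each with independent terms, $b_i\ge0$ and $\sum_ib_i^2\le s^2$. In each of them
\[
0\le X_i\le Z_i^2,\qquad b_iX_i\le AZ_i,
\]
where $Z_i$ is a Poisson variable with mean at most $2\Gamma$. For the quadratic terms the last bound follows from the truncation and $|\kappa|_\infty\ln n\le AH^2$. For the linear terms it follows from $s\le A$.

By (\ref{MZ}), each sum has $L^p$ norm at most $C_ps$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives $\E e^{tb_i(X_i-\E X_i)}\le1+C_tb_i^2$ for every real $t$. Taking the product over $i$ bounds all the exponential moments, and the claim follows.

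\emph{Step 2: the normalized weights.}
Let $V=\sum_yw^*(y)e^{\zeta(y)}$, so that $w(x)=w^*(x)e^{\zeta(x)}/V$. By convexity $1/V\le\sum_yw^*(y)e^{-\zeta(y)}$, hence $\|1/V\|_p\le C_p$. Step 1 now gives
\begin{equation}\label{wts}
\|V-1\|_p\le C_ps,\qquad \|w(x)-w^*(x)\|_p\le C_ps\,w^*(x),\qquad \|w(x)\|_p\le C_pw^*(x).
\end{equation}

\emph{Step 3: the effect of one photon.}
Put
\[
b_x(z)=\frac{\kappa(z-x_0)+\kappa(z-x)+\nu_x(z)}{H^2},\qquad \overline b(z)=\sum_yw^*(y)b_y(z).
\]
Then $|b_x|_2\le2s$ and $|\overline b|_2\le2s$. Fix $z$ and let $\chi(x)=\Delta_z\ln\widetilde W(x)$. The count at $z$ occurs in at most two squares in (\ref{dhat}). Setting $Y=0$ outside $\bI$, we obtain
\[
|\chi(x)|\le b_x(z)\big(1+2Y(z)+2Y(z+x-x_0)+2Y(z-x+x_0)\big).
\]
Since $b_x(z)\le2A$, the variable $\chi(x)$ has size $b_x(z)$. With $V'=\sum_yw(y)e^{\chi(y)}$ we have
\[
\Delta_zw(x)=w(x)\,(e^{\chi(x)}-V')/V' .
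\]
By (\ref{wts}) and convexity, $\|V'-1\|_p\le C_p\overline b(z)$ and $\|1/V'\|_p\le C_p$. Hence
\begin{equation}\label{infl}
\|\Delta_zw(x)\|_4\le Cw^*(x)\big(b_x(z)+\overline b(z)\big).
\end{equation}

\emph{Step 4: conclusion.}
Let $v_x=w(x)-w^*(x)$ on $\bU$ and $v_x=0$ elsewhere. Since $\sum_xv_x=0$,
\[
\sum_xv_xY(x)=\sum_xv_x\big(f(x)-f(x_0)\big)+\sum_xv_x\epsilon(x).
\]
By (\ref{wts}), the first sum has $L^2$ norm at most $Cs\sqrt{g(w^*)}$. We apply Lemma \ref{L1} to the second. By (\ref{wts}) and (\ref{infl}), the first term in the lemma is at most $Cs\sqrt{g(w^*)}$.

For the other term, note that $\nu_x(x)=2/M$ under (C1) and $\nu_x(x)=\kappa(x-x_0)+\kappa(0)$ under (C2). In both cases
\[
b_x(x)+\overline b(x)\le\frac{2\kappa(0)}{H^2}+b'(x),\qquad\text{where}\quad\sum_{x\in\bU}b'(x)^2\le Cs^2 .
\]
By (\ref{infl}) and the Cauchy--Schwarz inequality, this term is at most $C\kappa(0)/H^2+Cs\sqrt{g(w^*)}$. This proves (\ref{oracle}). \qed

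\subsection{Proof of Theorem \ref{T2}}\label{P2}

From now on $\omega=h^\gamma$. We first compare the filter with the local mean.

\begin{lemma}\label{L2}
Let $f\in\mathcal F_\beta$, and let the assumptions of Theorem \ref{T1} hold. Under (C1), assume $(h+\eta)^\gamma\le AH^2$ and put $t=\omega/H^2$. Under (C2), assume $\omega^2\le AH^2$ and put $t=\omega^2/H^2$. Then
\[
\|\widehat f_h(x_0)-\oY\|_2\le C\Big((s+t)(\omega+M^{-1/2})+\frac{\kappa(0)}{H^2}+\frac1M\Big).
\]
\end{lemma}

\begin{proof}
Let $x\in\bU\setminus\{x_0\}$. By (\ref{hold}), $\rho(x)\le L\omega$. Under (C1),
\begin{equation}\label{dC1}
d(x)=\rho^2(x)+\sum_u\kappa(u)\big(f(x+u)-f(x_0+u)\big)+d_0,\quad
d_0=2\sum_u\kappa(u)f(x_0+u)-2\E\oY,
\end{equation}
and $|d_0|\le4L(h+\eta)^\gamma$. Under (C2), $d(x)=\rho^2(x)$ and we put $d_0=0$. In both cases $K(d_0)\ge c$ and $|\ln(W^*(x)/K(d_0))|\le Ct$. Therefore
\[
|Mw^*(x)-1|\le C(t+1/M)\quad(x\ne x_0),\qquad w^*(x_0)\le C/M .
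\]
It follows that $g(w^*)\le C(\omega^2+1/M)$. Separating bias and variance in
$f_h^*(x_0)-\oY=\sum_x(w^*(x)-1/M)(Y(x)-f(x_0))$, we also get
\[
\|f_h^*(x_0)-\oY\|_2\le Ct(\omega+M^{-1/2})+C/M .
\]
It remains to add (\ref{oracle}).
\end{proof}

Suppose that $\delta_n=O(1)$. Then
\[
\kappa(0)/H^2=|\kappa|_\infty/H^2\le\delta_nM^{-1/2}=o(1/\ln n).
\]
Moreover $s+t\le C\delta_n$. This is immediate under (C2). Under (C1) it follows from $m^{-1/2}\le\sqrt M/m+M^{-1/2}$ and $M^{-1/2}\le C\omega$. So Lemma \ref{L2} applies.

We also have $(s+t)\omega\le C\delta_nh^\beta$. This is clear if $\beta\le1$. If $\beta>1$, then $\omega=h$ and
\[
H^2(s+t)h\le C(hm^{-1/2}+h^2)\le C(1/m+h^2)\le Ch^\beta\big(\sqrt M/m+h^{2-\beta}\big).
\]
Consequently $\|\widehat f_h(x_0)-\oY\|_2\le C(\delta_n+M^{-1/2})\sqrt{\psi_n}$.

Finally, by the symmetry of $\bU$ and the second inequality in (\ref{hold}),
\begin{equation}\label{box}
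\E(\oY-f(x_0))^2\le\Big(\frac LM\sum_{x\in\bU}|x-x_0|^\beta\Big)^2+\frac\Gamma M
\sim\Big(\frac{4L^2a^{2\beta}}{(\beta+2)^2}+\frac{\Gamma}{4a^2}\Big)\psi_n .
\end{equation}
Both assertions follow from the triangle inequality. \qed

\subsection{Proof of Theorem \ref{T3}}\label{P3}

We use two classical results on a sum $X$ of independent variables $X_i$ (see \cite{Pet}). By the Berry--Esseen inequality, the distribution function of $X$ differs from the normal one with the same mean and variance by at most $C\sum_i\E|X_i-\E X_i|^3/(\Var X)^{3/2}$. By the Kolmogorov--Rogozin inequality, $\mathcal Q(X)\le C(\sum_i(1-\mathcal Q(X_i)))^{-1/2}$, where $\mathcal Q(X)=\sup_t\PP(t\le X\le t+1/2)$.

Assume $2m\le M$ and put $\sigma=1/(\sqrt m+mH^2)$. Let $p(j)$ be the Poisson probabilities with mean $\lambda$, and let $\E_0$ denote expectation given $Y(x_0)=0$. Put $S=\sum_{x\in\bU}W(x)\epsilon(x)$. Since $T_h\le M$, Jensen's inequality and (\ref{mecke}) give
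\begin{equation}\label{low}
\E\big(\widehat f_h(x_0)-\lambda\big)^2\ge e^{-\lambda}\Big(\frac{\E_0S}M\Big)^2,\qquad
\E_0S=-\lambda+\lambda\sum_{x\ne x_0}\E_0\Delta_xW(x).
\end{equation}
Let $\mathcal E$ be an exponential variable with mean $mH^2$, independent of the counts. Then $K(r/m)=\PP(\mathcal E\ge r)$ for every real $r$. We estimate $\E_0\Delta_xW(x)$ for three kinds of pixels.

\emph{(a) If $|x-x_0|>\eta$, then $\Delta_xW(x)\le0$ on $\{Y(x_0)=0\}$.}
Indeed, on this event
\[
m\widehat d(x)=Y(x)^2-\theta Y(x)+X,\qquad \theta=m\nu_x(x)\in[0,1],
\]
where $X$ involves neither $Y(x)$ nor $Y(x_0)$. The map $j\mapsto j^2-\theta j$ is nondecreasing on the nonnegative integers, and $K$ is nonincreasing.

\emph{(b) If $|x-x_0|>2\eta$, then $\E_0\Delta_xW(x)\le-c\sigma$.}
The two patches are now disjoint. Hence $X=\sum_{u\ne0}X_u-X'$ with independent terms, where
\[
X_u=\big(Y(x_0+u)-Y(x+u)\big)^2-\theta_uY(x_0+u)-\theta_u'Y(x+u),\qquad\theta_u,\theta'_u\in[0,1].
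\]
Under (C2), $X'=0$. Under (C1), $X'$ is $\theta=2m/M$ times the sum of the counts in $\bU$ outside the two patches.

The values of $X_u$ at the pairs of counts $(0,0)$ and $(2,0)$ differ by at least $2$, so $\Var X_u\ge c$. Also $\E X=2\lambda(\theta-1)$. For $m>1$ we have $cm\le\Var X\le Cm$. If each count in $X'$ is treated as a separate summand, the centred absolute third moments add up to at most $Cm$. The Berry--Esseen inequality thus gives
\[
\PP(t-\ell<X\le t)\ge(c_1\ell-C_1)/\sqrt m\qquad(0\le t\le\sqrt m,\ 0<\ell\le\sqrt m).
\]
Choose $\ell_1\ge2$ with $c_1\ell_1\ge C_1+1$, and put $\ell=\ell_1+4\lambda\ell_1^2$. We claim that for every $m$,
\begin{equation}\label{loc}
\PP(t-\ell<X\le t)\ge c/\sqrt m\qquad(0\le t\le\sqrt m).
\end{equation}
For $m\ge\ell_1^2$ this follows from the previous bound with $\ell_1$. For $m<\ell_1^2$, consider the event that all the off-centre counts of both patches vanish and $X'\le4\lambda m$. By Markov's inequality it has probability at least $e^{-2\lambda m}/2$. On it $-4\lambda m\le X\le0$, which proves (\ref{loc}).

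Choose an integer $j_0\ge2$ with $j_0^2-j_0\ge\ell$. By (a), we may keep only the values $Y(x)<j_0$ and telescope:
\begin{align*}
-\E_0\Delta_xW(x)&\ge\min_{j<j_0}p(j)\;\E\big[K(X/m)-K((X+\ell)/m)\big]\\
&=c\,\PP(\mathcal E-\ell<X\le\mathcal E)\ \ge\ \frac c{\sqrt m}\Big(1-e^{-1/(\sqrt mH^2)}\Big)\ \ge\ c\sigma .
\end{align*}
Here we used (\ref{loc}) and $1-e^{-y}\ge y/(1+y)$.

\emph{(c) If $0<|x-x_0|\le\eta$, then $\E_0|\Delta_xW(x)|\le C\sigma$.}
Here $m\ge9$. Put $v=x-x_0$. Given $Y(x_0)=0$, adding a photon at $x$ changes $m\widehat d(x)$ by at most $Z=2+4Y(x)+2Y(x+v)$. Hence
\begin{equation}\label{two}
|\Delta_xW(x)|\le\frac Z{mH^2},\qquad
|\Delta_xW(x)|\le\PP\big(|\mathcal E-m\widehat d(x)|\le Z\ \big|\ Y\big).
\end{equation}
Take the larger $v$-class and remove $0$, $v$ and $2v$ from it. At least $m/6$ offsets $u$ remain. Condition on $\mathcal E$ and on all the counts except the corresponding $Y(x_0+u)$. This fixes $Z$.

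No square in (\ref{dhat}) contains two of the free counts. So $m\widehat d(x)$ is a constant plus $\sum_u\varphi_u(Y(x_0+u))$, where each $\varphi_u$ is a quadratic polynomial with leading coefficient $1$ or $2$. Since $\varphi_u(0)-2\varphi_u(1)+\varphi_u(2)\ge2$, these three values do not lie in one interval of length $1/2$. Thus $1-\mathcal Q(\varphi_u(Y(x_0+u)))\ge\min_{j\le2}p(j)$.

By the Kolmogorov--Rogozin inequality, the second bound in (\ref{two}) has expectation at most $C\,\E Z/\sqrt m$. Together with the first bound, this proves (c).

At most $4m$ pixels satisfy $|x-x_0|\le2\eta$. Therefore $-\E_0S\ge(c(M-4m)-Cm)\sigma$, which is at least $cM\sigma$ when $m/M$ is small enough. The theorem follows from (\ref{low}). \qed

\subsection{Proof of Theorem \ref{T4}}\label{P4}

Since $m=o(M)$, we have $\eta\le h$ for large $n$, and
\begin{equation}\label{small}
h^\beta\le CM^{-1/2}\le C\sqrt M/m .
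\end{equation}
If $\beta>1$, then $h\le h^{2-\beta}$. So for every $\beta$ we have $(h+\eta)^\gamma\le C(\sqrt M/m+h^{2-\beta})$, and the condition is sufficient by Theorem \ref{T2}.

Conversely, let $R_n=O(\psi_n)=O(1/M)$. Theorem \ref{T3} with $\lambda=\Gamma/2$ gives $m+m^2H^4\ge cM$. As $m=o(M)$, for large $n$
\begin{equation}\label{nec}
mH^2\ge c\sqrt M .
\end{equation}
If $\beta\le1$, then $h^{2-\beta}\le h^\beta$, and (\ref{small}) ends the proof.

Let $\beta>1$, and suppose that $H^2=o(h^{2-\beta})$ along a subsequence. Put $\vartheta=\min(1,h/H^2)$, so that $h^\beta=o(h\vartheta)$ along it. Consider the ramp
\[
f(x)=\Gamma/2+l(x),\qquad l(x)=\min(L,\Gamma/2,1)\,\big(x^{(1)}-x_0^{(1)}\big),
\]
which belongs to $\mathcal F_\beta$. By (\ref{dC1}), $d(x)=l(x)^2+l(x)$ for $x\ne x_0$. Hence $W^*(x)=1$ if $l(x)\le0$, and $W^*(x)\le e^{-l(x)/H^2}$ otherwise. In particular $M/2\le T_h^*\le M$ and $g(w^*)\le Ch^2$. Since $l$ has sum zero over $\bU$,
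\[
f(x_0)-\E f_h^*(x_0)\ge\frac1M\sum_{x\in\bU:\,l(x)>0}l(x)\big(1-e^{-l(x)/H^2}\big)\ge ch\vartheta .
\]

By (\ref{nec}), $s\le Cm^{-1/2}/H^2\le C\sqrt{m/M}\to0$. Again by (\ref{nec}), $mh^2\ge ch^{2-\beta}/H^2\to\infty$, so $s=o(h/H^2)$. Thus $s=o(\vartheta)$. Also $|\kappa|_\infty/H^2\le CM^{-1/2}$. Theorem \ref{T1} therefore gives
\[
\|\widehat f_h(x_0)-f_h^*(x_0)\|_2\le C(sh+h^\beta)=o(h\vartheta).
\]
It follows that $R_n\ge c(h\vartheta)^2$ along the subsequence. This contradicts $R_n=O(h^{2\beta})$. \qed

\subsection{Proof of Theorem \ref{T5}}\label{P5}

Note that $\omega^2\le h^\beta$. If $m>\sqrt M$, then Lemma \ref{L2} applies with $s\le CM^{-1/4}$, $t\le C\omega$ and $\kappa(0)=0$. It gives $\|\widehat f_h(x_0)-\oY\|_2\le C(\omega^2+M^{-1/2})$, and (\ref{box}) ends the proof.

From now on $m\le\sqrt M$ and $n$ is large. Put $\lambda=f(x_0)$ and $\mu=m-1$, and let $u$ range over $\bP\setminus\{0\}$. Write
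\[
\xi_u=Y(x_0+u),\qquad \Xi=1+\frac1\mu\sum_u\xi_u^2,\qquad \bF=\{x\in\bU:|x-x_0|>2\eta\}.
\]
The set $\bU\setminus\bF$ has at most $4m$ elements. The subscript $\xi$ denotes conditioning on $(\xi_u)$. Define
\[
\Phi(y)=K\Big(\frac1\mu\sum_u(\xi_u-y_u)^2-2\E\oY\Big),\qquad W_0(x)=\Phi\big((Y(x+u))_u\big).
\]
With $\tau=2|\oY-\E\oY|/H^2$ we have
\begin{equation}\label{tau}
e^{-\tau}\le W(x)/W_0(x)\le e^\tau,\qquad\|\tau\|_p\le C_pM^{-1/2}.
\end{equation}

For $\theta=(\theta_u)$ with entries in $[0,\Gamma]$, let $Q(\theta)=\E_\xi\Phi(Z)$, where the $Z_u$ are independent Poisson variables with means $\theta_u$, independent of $\xi$. Put $q_x=Q((f(x+u))_u)$ and $q=q_{x_0}$. For $x\in\bF$ and given $\xi$, the weight $W_0(x)$ has mean $q_x$ and is independent of $Y(x)$. For every integer $r\ge0$,
\begin{equation}\label{tilt}
\ln(1/Q)\le C\Xi,\qquad \E_\xi\big[(1+Z_u)^r\Phi(Z)\big]\le C_rQ\,\Xi^r .
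\end{equation}
The first bound is Jensen's inequality. For the second, split at $Z_u=\ln(1/Q)$, and above this level use $\Phi\le1\le Qe^{Z_u}$.

\emph{Step 1: a negative moment.}
Let $\varrho=\min(1,m/(Mq))$. We show that for every integer $r\ge0$,
\begin{equation}\label{neg}
\E\Big[\Xi^r\Big(\varrho^2+\frac1{Mq}\Big)\Big]\le\frac{C_r}M .
\end{equation}
Since $m^2\le M$ and $q\le1$, both $\varrho^2$ and $1/(Mq)$ are at most $\min(1/q,m)/(Mq)$. So it suffices to bound $\E[\Xi^rq^{-1}\min(q^{-1},m)]$.

Let $p_u$ be the law of $\xi_u$, and put
\[
\varphi_u(i)=\sum_{y\ge0}p_u(y)e^{-(i-y)^2/(\mu H^2)},\qquad F_u(i)=\frac{(1+i^2/\mu)^r}{\varphi_u(i)}\ge1 .
\]
Then $q\ge\prod_u\varphi_u(\xi_u)$, and hence $\Xi^r/q\le\prod_uF_u(\xi_u)$.

If $i^2\le\mu$, Jensen's inequality gives $\varphi_u(i)\ge e^{-C(1+i^2)/\mu}$, so $F_u(i)^2\le1+C(1+i^2)/\mu$. If $i^2>\mu$, let $j=2r+5$ and keep only the term $y=(i-j)^+$ in $\varphi_u(i)$. The Poisson law satisfies $p_u(i)\le Ci^{-j}p_u((i-j)^+)$, so $p_u(i)F_u(i)\le Ci^{-5}$. Therefore
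\[
\E\big[F_u(\xi_u)^2;\ \xi_u^2\le\mu\big]\le1+\frac C\mu,\qquad
\E\big[F_u(\xi_u);\ \xi_u^2>\mu\big]\le\frac C{\mu^2},\qquad \E F_u(\xi_u)\le1+\frac C\mu .
\]
Bound the minimum by $1/q$ when all $\xi_u^2\le\mu$, and by $m$ otherwise. By independence,
\[
\E\big[\Xi^rq^{-1}\min(q^{-1},m)\big]\le(1+C/\mu)^\mu\big(1+m\cdot\mu\cdot C\mu^{-2}\big)\le C_r .
\]

\emph{Step 2: comparison of $q_x$ with $q$.}
Let $G=\Xi+\exp(2\mu^{-1}H_0^{-2}\sum_u\xi_u)$. By convexity, $\|G\|_p\le C_p$ for all $p$. We have $\partial Q/\partial\theta_u=\E_\xi[\Phi(Z+e_u)-\Phi(Z)]$ and
\[
-\frac{2Z_u+1}{\mu H^2}\,\Phi(Z)\le\Phi(Z+e_u)-\Phi(Z)\le\big(e^{2\xi_u/(\mu H^2)}-1\big)\Phi(Z).
\]
Using (\ref{tilt}) and $\sum_u(e^{y_u}-1)\le e^{\sum_uy_u}$ for $y_u\ge0$, we get $\sum_u|\partial\ln Q/\partial\theta_u|\le CG$. By (\ref{hold}), it follows that $|\ln(q_x/q)|\le CG\omega$. Thus on the event $\Omega_1=\{G\omega\le1\}$,
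\begin{equation}\label{comp}
cq\le q_x\le Cq,\qquad|q_x-q|\le CqG\omega\qquad(x\in\bU).
\end{equation}
Markov's inequality with a high power gives $\PP(\Omega_1^c)\le C/n$.

\emph{Step 3: conditional means and variances.}
Let $S_0$, $S_1$ and $S_2$ be the sums $\sum_{x\in\bF}W_0(x)\phi(Y(x))$ for $\phi(y)=1$, $\phi(y)=y-\lambda$ and $\phi(y)=|y-\lambda|$, respectively. The set $\bF$ is symmetric about $x_0$. So (\ref{hold}) and (\ref{comp}) give, on $\Omega_1$,
\begin{equation}\label{means}
\E_\xi S_0\ge cMq,\qquad|\E_\xi S_1|\le CMq(h^\beta+G\omega^2)\le CMqGh^\beta,\qquad\E_\xi S_2\le CMq .
\end{equation}

Apart from $\xi$, these sums involve only counts $Y(z)$ with $z\notin x_0+\bP$. Such a count affects at most $\mu$ weights, and $W_0(z)$ is not among them. Hence
\[
(\Delta_zS_i)^2\le2\,\mathbf 1_{\bF}(z)W_0(z)+2\mu\sum_{x\in\bF}\phi(Y(x))^2\big(\Delta_zW_0(x)\big)^2 .
\]
For $z=x+u$, the inequality $|e^{-y}-e^{-y'}|\le|y-y'|\max(e^{-y},e^{-y'})$ and $W_0\le1$ give
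\[
\big(\Delta_zW_0(x)\big)^2\le C\mu^{-2}(1+\xi_u^2)(1+Y(z))^2\big[W_0(x)(Y)+W_0(x)(Y+e_z)\big].
\]
By the Mecke identity and (\ref{tilt}),
$f(z)\E_\xi(\Delta_zW_0(x))^2\le C\mu^{-2}(1+\xi_u^2)q_x\Xi^3$.
Given $\xi$, the count $Y(x)$ is independent of $\Delta_zW_0(x)$. Summing over $u$ and $x$ in the Poincar\'e inequality, we obtain on $\Omega_1$
\begin{equation}\label{vars}
\Var_\xi S_i\le CMq\,\Xi^4\qquad(i=0,1,2).
\end{equation}

\emph{Step 4: the exceptional event.}
Split $\bF$ into $m$ classes according to the residues of the coordinates of $Nx$ modulo $2N\eta+1$. Within a class the patches are disjoint, so the weights are independent given $\xi$. H\"older's inequality and the bound $e^{-y}\le1-(1-e^{-1})y$ on $[0,1]$ give
\[
\E_\xi e^{-S_0/m}\le\exp\big(-(1-e^{-1})\E_\xi S_0/m\big).
\]
Therefore $\PP_\xi(S_0<\E_\xi S_0/2)\le e^{-cMq/m}$ on $\Omega_1$. Let
\[
\Omega_2=\Omega_1\cap\{Mq\ge m\}\cap\{S_0\ge\E_\xi S_0/2\}\cap\{\tau\le1\}.
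\]
With (\ref{tau}) we get $\PP(\Omega_2^c)\le C/n+C\,\E e^{-cMq/m}$.

If $q\ge M^{-1/4}$, then $e^{-cMq/m}\le e^{-cM^{1/4}}$. If $q<M^{-1/4}$, then $\ln n\le C\Xi$ by (\ref{tilt}), and so $(\ln n)^2e^{-cMq/m}\le C\Xi^2\varrho^2$. By (\ref{neg}), it follows that $(\ln n)^2\PP(\Omega_2^c)\le C/M$. Since $|\widehat f_h(x_0)-\lambda|\le\Gamma+\max_zY(z)$, the bound (\ref{tail}) shows that $\Omega_2^c$ contributes at most $C/M$ to the risk.

\emph{Step 5: conclusion.}
Let $S_3=\sum_{x\in\bU\setminus\bF}|Y(x)-\lambda|$. By the Cauchy--Schwarz inequality, $\E_\xi S_3^2\le Cm^2\Xi$. On $\Omega_2$, (\ref{tau}) and (\ref{means}) give $T_h\ge cMq$ and
\[
|\widehat f_h(x_0)-\lambda|\le C\,\frac{|S_1|+\tau S_2+S_3}{Mq}
\le C\Big(Gh^\beta+\tau+\frac{|S_1-\E_\xi S_1|+|S_2-\E_\xi S_2|}{Mq}+\varrho\,\frac{S_3}m\Big).
\]
By (\ref{vars}) and (\ref{neg}), the contribution of $\Omega_2$ to the risk is at most
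\[
C\,\E\Big[G^2h^{2\beta}+\tau^2+\frac{\Xi^4}{Mq}+\Xi\varrho^2\Big]\le C\Big(h^{2\beta}+\frac1M\Big)\le C\psi_n .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{T6}}\label{P6}

\emph{(i)} Put $D_h=|\check f_h-f(x_0)|\le\Gamma$, $Z_h=(D_h-B_h-r_h)^+$ and $Z=\max_{h\in\mathcal H}Z_h$. As $r_h$ is nonincreasing and $B_h$ is nondecreasing, $J(h)\le2(B_h+Z+r_h)$.

Fix $h\in\mathcal H$. If $\widehat h\ge h$, then $|\check f_{\widehat h}-\check f_h|\le J(\widehat h)+2r_h\le J(h)+2r_h$. If $\widehat h<h$, then $D_{\widehat h}\le B_h+Z+r_{\widehat h}$ and $2r_{\widehat h}\le J(h)$. In both cases
\begin{equation}\label{lep}
D_{\widehat h}\le3B_h+3Z+5\min(r_h,\Gamma).
\end{equation}

On $\Omega$, the ratio $T_h/T_h^*$ is the variable $V$ of (\ref{wts}). So it lies in $[1/2,2]$ except with probability at most $C(s^2+n^{-2})$. In particular,
\[
\E\min(r_h,\Gamma)^2\le C\big(\ln n/T_h^*+s^2\big).
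\]
The oracle has weights at most $1/T_h^*$ and variance at most $\Gamma/T_h^*$. Bernstein's inequality for weighted sums of Poisson variables gives
\[
\PP\big(|f_h^*(x_0)-\E f_h^*(x_0)|>y\big)\le2\exp\Big(-\frac{y^2T_h^*}{2\Gamma+2y/3}\Big).
\]
Take $y^2=8\Gamma\ln n/(3T_h^*)$. Then $|\min(f_h^*(x_0),\Gamma)-\E f_h^*(x_0)|\le y$ with probability at least $1-2/n$. This follows from the last bound if $y\le\Gamma$, and is trivial otherwise.

If in addition $T_h\le2T_h^*$, then $y\le r_h$, and so $Z_h\le|\widehat f_h(x_0)-f_h^*(x_0)|$. Since $g(w^*)\le C$ and $\kappa(0)/H^2\le s$, Theorem \ref{T1} yields $\E Z_h^2\le C(s^2+1/n)$. The set $\mathcal H$ has $O(\ln n)$ elements, so $\E Z^2\le C(s^2+1/n)\ln n$. As $T_h^*\le n$, assertion (i) follows from (\ref{lep}).

\emph{(ii)} Here $m\asymp n^{3/4}$. The assumptions of Theorem \ref{T1} hold, and
\[
s^2\ln n=O\big(n^{-3/4}(\ln n)^5\big)=o(n^{-2/3})=o(\psi_n).
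\]
Let $h_n=(\ln n/n)^{1/(2\beta+2)}$, which is $o(h_0)$. Take $f\in\mathcal T_\beta$ and $h\le h_n$. If $\Lambda$ has index $k'\le k$, it contains $k'N^{-1}\mathbb Z^2$. So $\bU\cap(x_0+\Lambda)$ has at least $cM$ elements, and it is symmetric about $x_0$.

On this set $0\le1-W^*(x)\le L^2h^{2\gamma}(\ln n)^2=o(1)$. On the rest of $\bU$ we have $W^*(x)\le e^{-\rho_0^2(\ln n)^2}$. Hence, for large $n$, $T_h^*\ge cM\ge cnh^2$ and
\[
|\E f_h^*(x_0)-f(x_0)|\le C\Big(h^\beta+h^{3\gamma}(\ln n)^2+e^{-\rho_0^2(\ln n)^2}\Big)\le Ch^\beta,
\]
because $3\gamma>\beta$ and $1/N\le h\le h_n$.

Applying (i) with $h\in\mathcal H\cap(h_n/2,h_n]$ gives the adaptive rate. For the window (\ref{hn}), the oracle has risk at most $Ch^{2\beta}+\Gamma/T_h^*=O(\psi_n)$. By Theorem \ref{T1}, the squared $L^2$ distance from the filter to the oracle is $O(s^2+n^{-2})=o(\psi_n)$. \qed

\end{document}
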